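# Tight Bounds for Fast Parsing with Smoothed Latent-Variable PCFGs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a latent-variable PCFG with $m$ states, a rule with $d$ children is a tensor with $m^{d+1}$ entries. We determine how much of this cost a parser has to pay when the grammar is smoothed in the standard way. The answer is $m^{\phi_d}$, where $\phi_d=\lfloor (d+2)^2/4\rfloor/(d+1)$. This is $m^{4/3}$ for binary rules, and roughly the fourth root of the tensor size for long rules. With this dependence on $m$, we compute all marginals of every sentence to a prescribed relative error. We also build, with high probability, an exact sampler for the posterior over trees. We assume nothing about the rank of the tensors, the depth of the trees or the source of the sentence. The exponent is optimal for every $d$ among parsers that access the tensors through entries, partial sums and conditional samples. For binary rules it remains optimal after arbitrary polynomial-time preprocessing, under online matrix-vector hypotheses.

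## 1 Introduction

Latent-variable PCFGs (L-PCFGs; [17, 19]) refine each non-terminal of a treebank grammar into $m$ hidden states. The refinement improves accuracy, but each use of a binary rule in the inside-outside algorithm then costs $m^3$ operations.

Cohen and Collins [8] replace each rule tensor by an approximation of CP rank $r$, which brings this cost down to $O(mr)$. The idea has been developed in [9, 6, 23, 22]. It helps only when good low-rank approximations exist. Moreover, the error bound in [8] is additive, although the probabilities involved are typically exponentially small, and it covers only depths logarithmic in the inverse approximation error.

Randomized methods avoid the rank assumption. They include randomized pruning [3], stochastic belief propagation for pairwise models [18], and subsampling of latent states [11]. To our knowledge, none of these has a relative-error guarantee for arbitrary sentences at a cost subquadratic in $m$.

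In this paper, we show that *smoothing* can take the place of low rank, and we find the exact speed-up that it permits. We use the smoothing of Petrov et al. [19], which was introduced to reduce overfitting. For rules with at most $d$ children, the cost is governed by

$$\phi_d=\frac{\lfloor (d+2)^2/4\rfloor}{d+1}.$$

| children $d$ | 2 | 3 | 4 | 5 | any odd $d$ |
|---|---|---|---|---|---|
| size of a rule tensor | $m^3$ | $m^4$ | $m^5$ | $m^6$ | $m^{d+1}$ |
| cost of inference | $m^{4/3}$ | $m^{3/2}$ | $m^{9/5}$ | $m^2$ | $m^{(d+3)/4}$ |

Theorem 4.4 attains these exponents with relative error, on every sentence. For binary rules, its running time stays cubic in the sentence length. Theorem 4.5 attains the same exponents for exact posterior sampling, and Theorem 5.2 gives matching lower bounds. We also show that the worst-case speed-up disappears without smoothing, and that no fixed low-rank tensor can reproduce our approximation.

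Several ingredients are classical. We use sampling for products of non-negative matrices [7], separate treatment of heavy and light elements [2], a second-moment analysis of the kind used for particle filters [5], and the passage from approximate counting to sampling [15]. The lower bound hides bits by secret sharing [20]. The main new steps are a rule for choosing which children to enumerate, and a grammar showing that this rule cannot be improved.

Notation and background appear in §2–3. We give the algorithms in §4 and the lower bounds in §5, and conclude in §6.

## 2 Notation

Let $[m]=\{1,\dots,m\}$. Vectors and tensors are non-negative unless stated otherwise. The integer $d\ge2$ is a constant, and $\phi=\phi_d$. Since $(d+3)/4\le\phi_d<(d+4)/4$, the exponent increases with $d$.

We count arithmetic operations, comparisons and draws of uniform random numbers. The notation $\tilde O$ hides factors that depend only on $d$, and factors polylogarithmic in $m$, the sentence length and the number of non-terminals.

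**Definition 1.** *Let $A$ be a tensor with entries $A_{h,j}$, where $j=(j_1,\dots,j_k)\in[m]^k$. Its application to $y^1,\dots,y^k\in\mathbb R^m$ is the vector*

$$[A(y^1,\dots,y^k)]_h=\sum_j A_{h,j}\prod_{i=1}^k y^i_{j_i}.$$

*Any mode of $A$ may play the role of the output index $h$.*

**Definition 2.** *A vector $y\in\mathbb R^m$ is $\lambda$-flat if $y_j\ge\lambda\|y\|_1/m$ for all $j$. The smoothing matrix is*

$$\Lambda_\lambda=(1-\lambda)\,\mathrm{Id}+\frac{\lambda}{m}\mathbf 1\mathbf 1^\top .$$

For every non-negative $y$, the vector $\Lambda_\lambda y$ is $\lambda$-flat.

**Definition 3.** *A table query to a tensor fixes the values of any subset of its indices. It asks either for the sum of the entries consistent with those values, or for the position of one such entry, drawn with probability proportional to its value.*

Reading an entry is a special case. By storing cumulative sums for each subset of the modes, we can answer table queries in $O(\log m)$ time, after preprocessing that is linear in the size of the tensor. Our algorithms need no other preprocessing.

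## 3 Smoothed Latent-Variable Parsing

This section defines the grammars and the quantities to be computed.

### 3.1 Grammars and Smoothing

An L-PCFG has a set $\mathcal N$ of non-terminals, each with states $[m]$, and a set $\mathcal R$ of rules $a\to b_1\dots b_k$ with $2\le k\le d$. Its parameters are as follows:

- For each rule $r$, a tensor $T^r$. The entry $T^r_{h,j}$ is the probability that the parent, in state $h$, chooses $r$ and gives its children the states $j$.
- For each pre-terminal $a$ and word $x$, a vector $Q^{a\to x}$ of emission probabilities.
- For each non-terminal $a$, a vector $\pi^a$ of root probabilities.

A *full tree* has a state at every node, and its probability is the product of the parameters that it uses. A *skeletal tree* omits the states.

Smoothing with weight $\lambda\in(0,1)$ mixes each rule probability with its average over the states of the parent [19]. That is, it replaces $T^r$ by the tensor $\bar T^r$ obtained by applying $\Lambda_\lambda$ to the parent mode, and it replaces $Q^{a\to x}$ by $\bar Q^{a\to x}=\Lambda_\lambda Q^{a\to x}$. The result is again an L-PCFG. We write $p_\lambda$ for its distribution and $p_0$ for the original one. We keep tables for both $T^r$ and $\bar T^r$.

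### 3.2 A Symmetric Form of Inside-Outside

Fix a sentence $x=x_1\dots x_N$. An *item* $v=(a,i,j)$ is a labeled span. An *anchored rule* is a rule together with a parent item and child items whose spans partition the parent's span.

The chart has $I\le|\mathcal N|N^2$ items and $E=O(|\mathcal R|N^{d+1})$ anchored rules. It may be pruned, in which case all sums range over the surviving trees. The marginal $\mu(v)$ is the total $p_\lambda$-probability of the trees for $x$ that contain $v$. Thus $p_\lambda(x)=\sum_a\mu(a,1,N)$.

We use the tensor form of inside-outside [10], with the smoothing on each edge of the tree split in half. Put

$$\gamma=1-\sqrt{1-\lambda}\ \ge\ \lambda/2,\qquad \Gamma=\Lambda_\gamma .$$

Then $\Gamma$ is symmetric and $\Gamma^2=\Lambda_\lambda$.

Each item $v$ has an inside vector $\alpha^v$ and an outside vector $\beta^v$. Consider an anchored rule $e$ with rule $r$, parent $u$ and children $v_1,\dots,v_k$. Attach $\Gamma\beta^u$ to mode $0$ of the unsmoothed tensor $T^r$, and attach $\Gamma\alpha^{v_i}$ to mode $i$. Let $F_e^{(i)}$ be the application of $T^r$ to all of these vectors except the one in mode $i$. The recursions are

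$$\alpha^{(a,i,i)}=\Gamma Q^{a\to x_i},\qquad \alpha^u=\Gamma\sum_{e\text{ with parent }u}F_e^{(0)},\tag{1}$$

$$\beta^{(a,1,N)}=\Gamma\pi^a,\qquad \beta^v=\Gamma\sum_{e,i:\ v\text{ is child }i\text{ of }e}F_e^{(i)}.\tag{2}$$

When $\alpha^v\cdot\beta^v$ is expanded as a sum over trees, two copies of $\Gamma$ appear directly above every node. Therefore $\mu(v)=\alpha^v\cdot\beta^v$.

The benefit of this form is that every input to every tensor is $\gamma$-flat, in both passes.

## 4 Tensor Application by Partial Enumeration

Suppose an input vector is concentrated on $s$ states. We can enumerate those states, at a cost of a factor $s$. Alternatively, we can let the tensor propose a state and then accept or reject it. For a flat vector, this costs a factor of about $m/s$. The following lemma balances the two options.

**Lemma 4.1.** *For $2\le k\le d$ and any $s_1,\dots,s_k\in[1,m]$, there is a non-empty $J\subseteq[k]$ such that*

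$$\prod_{i\in J}s_i\le m^{\phi}\qquad\text{and}\qquad\prod_{i\notin J}\frac m{s_i}\le m^{\phi-1}.$$

*Proof.* Since $\phi_k\le\phi_d$, it suffices to treat $k=d$. Sort so that $s_1\le\dots\le s_d$. Take $J=[t]$ for the largest $t$ with $s_1\cdots s_t\le m^\phi$. We have $t\ge1$, and if $t=d$ we are done.

Otherwise $s_i\ge s_{t+1}>m^{\phi/(t+1)}$ for all $i>t$. It therefore suffices to check that

$$(d-t)\Big(1-\frac{\phi}{t+1}\Big)\le\phi-1.$$

This rearranges to $(t+1)(d-t+1)\le(d+1)\phi=\lfloor(d+2)^2/4\rfloor$. It holds because the two integers on the left sum to $d+2$. $\square$

### 4.1 Sampling from a Tensor Application

Define

$$\kappa_\lambda=(1+\log_2m)^d\,\lambda^{1-d}\,m^{\phi-1}.$$

**Lemma 4.2.** *Let $y^1,\dots,y^k$ be $\lambda$-flat, with $2\le k\le d$, and let $Z=\|A(y^1,\dots,y^k)\|_1$. Using table queries and $\tilde O(m^\phi)$ time, we can compute a number $S$ with*

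$$Z\le S\le\kappa_\lambda Z .$$

*If $S>0$, we can then run independent trials in $\tilde O(1)$ time each. A trial returns $(h,j)$ with probability exactly $A_{h,j}\prod_iy^i_{j_i}/S$, and otherwise rejects.*

*Proof.* If some input is zero, take $S=0$. Otherwise rescale so that $\|y^i\|_1=1$ for all $i$.

The *scale* of state $l$ in $y^i$ is the largest power of two that is at most $\min\{m,1/y^i_l\}$. At most $2s$ states have scale $s$. This is clear if $2s>m$, and otherwise each such state has $y^i_l>1/(2s)$.

A *profile* is a vector $s=(s_1,\dots,s_k)$ of scales. There are at most $(1+\log_2m)^d$ profiles. For each one, fix a set $J$ as in Lemma 4.1. A *seed* consists of a profile and a partial tuple $j_J=(j_i)_{i\in J}$ in which each $j_i$ has scale $s_i$. Its weight is

$$w(s,j_J)=A[j_J]\ \prod_{i\in J}y^i_{j_i}\ \prod_{i\notin J}\frac1{s_i},$$

where $A[j_J]$ is the sum of the entries of $A$ consistent with $j_J$. Each profile has at most $2^dm^\phi$ seeds. We list all seeds with their cumulative weights, and let $S$ be the total weight.

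A trial has three steps:

1. Draw a seed $(s,j_J)$ with probability $w(s,j_J)/S$.
2. Complete $j_J$ to a position $(h,j)$ by a table query.
3. Reject if the scales of $j$ differ from $s$. Otherwise return $(h,j)$ with probability $\prod_{i\notin J}s_iy^i_{j_i}$, which is at most $1$.

A position $(h,j)$ can be returned from only one seed. If $A_{h,j}>0$, the probability of returning it is

$$\frac{w(s,j_J)}S\cdot\frac{A_{h,j}}{A[j_J]}\cdot\prod_{i\notin J}s_iy^i_{j_i}=\frac{A_{h,j}\prod_iy^i_{j_i}}S .$$

Summing over positions gives $Z\le S$.

For the other inequality, flatness gives $1/s_i\le\frac{m}{\lambda s_i}\,y^i_l$ for every state $l$. The seeds of one profile therefore have total weight at most

$$\sum_{h,j}A_{h,j}\prod_{i\in J}y^i_{j_i}\prod_{i\notin J}\frac1{s_i}\ \le\ Z\prod_{i\notin J}\frac m{\lambda s_i}\ \le\ \lambda^{1-d}m^{\phi-1}Z .$$

Summing over profiles gives $S\le\kappa_\lambda Z$. $\square$

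We will use two immediate extensions. First, the output index may be held fixed, so that $A$ is a slice of a tensor. Second, a sum of several applications can be handled by pooling their seeds. Both $Z$ and $S$ then add up, and a trial also reports which application it came from.

**Lemma 4.3.** *Let $z$ be a sum of $K$ tensor applications to $\lambda$-flat inputs, let $u=\Lambda_\lambda z$, and let $\eta\in(0,1]$. In time $\tilde O(m^\phi(K+\lambda^{-d}\eta^{-2}))$ we can compute a random $\lambda$-flat vector $\hat u$ such that, for all $h$ and all $t\in(0,1]$,*

$$\mathbb E\hat u_h=u_h,\qquad \operatorname{Var}\hat u_h\le\eta^2u_h^2,\qquad \Pr\big[|\hat u_h-u_h|>tu_h\big]\le2\exp\Big(-\frac{t^2}{3\eta^2}\Big).$$

*Proof.* Pool the seeds, and return zero if $S=0$. Otherwise run $R=\lceil m\kappa_\lambda/(\lambda\eta^2)\rceil$ trials. Let $c_h$ count the trials that return output index $h$, and put $\hat u=(S/R)\Lambda_\lambda c$.

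Then $R\hat u_h/S$ is a sum of $R$ independent variables in $[0,1]$. Each has mean

$$\frac{u_h}S\ge\frac{\lambda\|z\|_1}{mS}\ge\frac\lambda{m\kappa_\lambda}.$$

The sum therefore has mean at least $\eta^{-2}$. Its variance is at most its mean, and the tail estimate is the multiplicative Chernoff bound. $\square$

### 4.2 Propagation of Relative Errors

The parser evaluates Eqs. 1 and 2 in the usual order, with one call to Lemma 4.3 for each vector. Because the calls are unbiased, it is their variances that accumulate along a tree.

**Theorem 4.4.** *Take any L-PCFG whose rules have at most $d$ children, and any $\lambda,\epsilon,\delta\in(0,1)$. For every sentence, we can compute numbers $\hat\mu(v)$ such that, with probability at least $1-\delta$,*

$$(1-\epsilon)\mu(v)\le\hat\mu(v)\le(1+\epsilon)\mu(v)\quad\text{for all items }v .$$

*The running time is*

$$\tilde O\Big(m^{\phi_d}\big(E+IN\lambda^{-d}\epsilon^{-2}\big)\log\tfrac2\delta\Big).$$

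*For binary rules this is $\tilde O\big(N^3m^{4/3}(|\mathcal R|+|\mathcal N|\lambda^{-2}\epsilon^{-2})\log\frac2\delta\big)$.*

*Proof.* Compute the base cases exactly. Compute every other vector from the earlier estimates by Lemma 4.3, with fresh randomness, flatness parameter $\gamma$, and $\eta^2=\epsilon^2/(8N)$. Every input is multiplied by $\Gamma$, so it is $\gamma$-flat whatever the earlier outcomes were. Each anchored rule occurs in at most $d+1$ calls. One pass therefore takes time $\tilde O(m^\phi(E+IN\lambda^{-d}\epsilon^{-2}))$.

Number the calls in the order in which they are made. Let $u^s$ be the target of call $s$, which depends on earlier calls, and let $\hat u^s$ be its output. Write $\hat u^s_h=\xi^s_hu^s_h$, taking $\xi^s_h=1$ if $u^s_h=0$. By Lemma 4.3 and the Cauchy-Schwarz inequality,

$$\mathbb E[\xi^s_h\mid\text{earlier calls}]=1,\qquad \mathbb E[\xi^s_h\xi^s_{h'}\mid\text{earlier calls}]\le1+\eta^2.\tag{3}$$

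Fix an item $v$ and unroll the recursions. This gives

$$\hat\alpha^v\cdot\hat\beta^v=\sum_\tau w_\tau X_\tau .$$

Here $\tau$ ranges over the skeletal trees that contain $v$, together with a choice of coordinate for each vector used. The weights $w_\tau$ are deterministic and non-negative, and they sum to $\mu(v)$.

The variable $X_\tau$ is a product of factors $\xi^s_h$ from distinct calls. It has one inside factor for each internal node that is not a proper ancestor of $v$. It has one outside factor for each non-root node on the path from the root to $v$. Hence it has as many factors as $\tau$ has internal nodes, which is fewer than $N$.

Apply Eq. 3 to the calls in reverse order. All factors are non-negative, so $\mathbb EX_\tau=1$ and $\mathbb E[X_\tau X_{\tau'}]\le(1+\eta^2)^N$. The estimate is therefore unbiased, and its variance is at most

$$\big(\exp(\epsilon^2/8)-1\big)\mu(v)^2\le\epsilon^2\mu(v)^2/4 .$$

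By Chebyshev's inequality, it has relative error at most $\epsilon$ with probability at least $3/4$. Run $O(\log(2I/\delta))$ independent passes, take the median for each item, and apply a union bound. $\square$

Summing the root marginals gives $p_\lambda(x)$ to the same relative error. Restricting the chart to one skeletal tree gives the probability of that tree, at any depth. Decoding with $\hat\mu$ as in [12] yields a tree whose expected number of correct constituents is within a factor $(1-\epsilon)/(1+\epsilon)$ of the best.

### 4.3 Exact Sampling

The approximation error can be removed when the goal is to sample trees. We use the following theorem of Huber [14]. Given $C>1$, $\theta\in(0,1)$, and a coin of unknown bias $b$ with $Cb\le1-\theta$, one can flip a coin of bias exactly $Cb$, using $O(C/\theta)$ flips of the given coin in expectation. For $C\le1$, one flip and an independent coin of bias $C$ suffice.

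**Theorem 4.5.** *For every grammar as in Theorem 4.4 and every sentence with $p_\lambda(x)>0$, there is a set-up phase that takes time*

$$\tilde O\big(m^{\phi_d}(E+IN^2\lambda^{-d})\log\tfrac2\delta\big)$$

*and succeeds with probability at least $1-\delta$. If it succeeds, we can draw any number of independent full trees exactly from $p_\lambda(\cdot\mid x)$, each in expected time $\tilde O(m^{\phi_d}(E+N^2\lambda^{-d}))$.*

*Proof.* The set-up builds a $\lambda$-flat vector $U^v$ for each item, from the bottom up. At a leaf, $U^v$ is the smoothed emission vector. At an internal item, define

$$Z^v=\sum\bar T^r(U^{v_1},\dots,U^{v_k})=\Lambda_\lambda\sum T^r(U^{v_1},\dots,U^{v_k}),$$

where the sums range over the anchored rules with parent $v$. Estimate $Z^v$ by Lemma 4.3 with $\eta^{-2}=27N^2\ln(2mI/\delta)$. Let $U^v$ be the estimate multiplied by $1+1/N$.

With probability at least $1-\delta$, every coordinate of every estimate has relative error at most $1/(3N)$. In that case $U^v_h$ and $Z^v_h$ are either both zero, or

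$$\exp\Big(-\frac4{3N}\Big)\le\frac{Z^v_h}{U^v_h}\le1-\frac1{4N}.\tag{4}$$

Sampling proceeds in rounds. A round draws a root item and state with probability $\pi^a_hU^{(a,1,N)}_h/W$, where $W$ is the normalizing constant. On reaching an internal item $v$ in state $h$, it takes two steps:

1. Continue with probability $Z^v_h/U^v_h$, and otherwise abandon the round.
2. Choose an anchored rule and child states $j$ with probability $\bar T^r_{h,j}\prod_iU^{v_i}_{j_i}/Z^v_h$, and recurse on the children.

The factors $Z$ and the internal factors $U$ cancel. A round therefore produces a full tree $\tau$ with probability exactly $p_\lambda(\tau)/W$. By Eq. 4, it finishes with probability at least $\exp(-4/3)$. The first round to finish gives an exact posterior sample.

It remains to carry out the two steps without computing $Z^v_h$. Apply Lemma 4.2 to the slices of the tensors $\bar T^r$ at parent state $h$, and pool the seeds. A trial is accepted with probability $Z^v_h/S\ge1/\kappa_\lambda$. The first accepted trial implements step 2.

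For step 1, treat the acceptance of a fresh trial as a coin, and apply Huber's theorem with $C=S/U^v_h\le\kappa_\lambda$ and $\theta=1/(4N)$. This takes $O(N\kappa_\lambda)$ trials in expectation.

A round visits fewer than $N$ internal items and lists seeds for at most $E$ anchored rules. The time bound follows. $\square$

The sampler also applies to grammars that have not been smoothed. Its output remains exact, and only its speed depends on the sentence.

**Corollary 4.6.** *Take any L-PCFG and a length limit $N_0$, and set $\lambda=1/(4N_0)$. For every sentence of length at most $N_0$ with $p_0(x)>0$, an exact sample from $p_0(\cdot\mid x)$ can be obtained from $2p_\lambda(x)/p_0(x)$ samples of Theorem 4.5 in expectation. Weighted by $p_0(x)$, these numbers sum to at most $2$.*

*Proof.* A tree has fewer than $2N_0$ nodes, so $p_\lambda(\tau)\ge(1-\lambda)^{2N_0}p_0(\tau)\ge p_0(\tau)/2$. Accept a sampled full tree with probability $p_0(\tau)/(2p_\lambda(\tau))$. The last claim follows from $\sum_xp_\lambda(x)\le1$. $\square$

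## 5 Lower Bounds

We now show that the exponent is necessary even for a very weak form of parsing. In the *root label problem*, the sentence has two skeletal trees. They have the same bracketing and different root labels, and one of them has posterior probability at least $2/3$. The parser must name that tree with probability at least $2/3$. Theorem 4.4 solves this problem with $\epsilon=1/4$.

### 5.1 A Grammar That Hides One Bit

Fix $\lambda\in(0,1)$ and a prime $q\ge d$. Set

$$g=\lfloor d/2\rfloor+1,\qquad c=d+1-g .$$

Then $2\le g\le d$ and $\phi=g(c+1)/(d+1)$.

Let $n\ge d$ be a prime with $nq<m$. Name some of the states by the pairs in $\mathbb F_n\times\mathbb F_q$, and name one more state $\star$.

A *cell* is a polynomial $f$ over $\mathbb F_n$ of degree less than $g$. Each of the $n^g$ cells carries a bit $M_f$. Assign each cell a parent state $h(f)$, with at most $\Delta=\lceil n^g/m\rceil$ cells per state.

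Define a tensor $T$ as follows. Take a cell $f$, and a polynomial $\psi$ over $\mathbb F_q$ of degree less than $g$ whose coefficient of $X^{g-1}$ is $1-M_f$. For each such pair, place the weight $w=1/(\Delta q^{g-1})$ at the position

$$\big(h(f);\ (f(1),\psi(1)),\ \dots,\ (f(d),\psi(d))\big).$$

All other entries are zero. The entries for each parent state sum to at most $1$.

The grammar has two more parameters, $\rho>0$ and an integer $L\ge2$. It also has a non-terminal $Y$, specified later, that always spans the same number of words of the input. Call a binary rule *diagonal* if its entry is $1$ when all three states agree and $0$ otherwise. Before smoothing, the rules are:

- $B\to Y\dots Y$, with $d$ children and tensor $T$.
- $B'\to Y\dots Y$, with weight $\theta=2\rho^c$ at $(h;\star,\dots,\star)$ for every $h$, and zero elsewhere.
- Diagonal rules $C_l\to C_{l-1}\,B$ and $C'_l\to C'_{l-1}\,B'$ for $2\le l\le L$, where $C_1=B$ and $C'_1=B'$.

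The root is $C_L$ or $C'_L$ with equal probability, in a uniformly random state. Any unused probability goes to rules that generate a word absent from the input.

The input consists of $L$ copies of one block, and the block consists of $d$ spans for $Y$. Let $y^1,\dots,y^d$ be the ordinary inside vectors of these spans under the smoothed grammar. We will arrange that, after rescaling, each $y^i$ equals $1$ on a set of *live* states that includes $\star$, and is at most $\rho$ on the other, *dead*, states. Rescaling does not affect the posterior.

**Lemma 5.1.** *Suppose that*

$$2(2m)^{1/L}\Delta q^{g-1}\rho^c\le(1-\lambda)^2.\tag{5}$$

*If some non-zero entry of $T$ has only live children, then the root $C_L$ has posterior probability at least $2/3$. If every non-zero entry has at least $c$ dead children, then it has posterior probability at most $1/3$.*

*Proof.* Eq. 5 implies $\theta\le1$ and $\rho\le1$. The inside vector of $C'_L$ is $\theta^L\mathbf 1$. The posterior odds of $C_L$ are therefore the mean of its inside vector divided by $\theta^L$.

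Smoothing retains at least a fraction $1-\lambda$ of each coordinate. In the first case, some coordinate of the inside vector of $B$ is at least $(1-\lambda)w$. The same coordinate for $C_L$ is at least $((1-\lambda)^2w)^L$, which is at least $2m\theta^L$ by Eq. 5. The odds are at least $2$.

Smoothing never increases the largest coordinate. In the second case, all coordinates for $B$ are at most $\rho^c$, and all coordinates for $C_L$ are at most $\rho^{cL}$. The odds are at most $2^{-L}$. $\square$

### 5.2 Optimality of the Exponent

Our first bound is unconditional. It concerns parsers that use table queries, as ours do. To cover arbitrary preprocessing, we use the following hypotheses.

**Hypothesis $\mathrm H_k$.** *There is no $\sigma>0$ for which a bounded-error algorithm can preprocess any set $M\subseteq[\nu]^k$ in polynomial time, and then decide in time $O(\nu^{k-\sigma})$ whether a given product set $V_1\times\dots\times V_k$ meets $M$.*

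$\mathrm H_2$ follows from the online matrix-vector conjecture [13]. For general $k$, it is the form with polynomial preprocessing of the $\mathrm{OuMv}_k$ hypothesis [16]. Several other fine-grained hypotheses were refuted recently [1, 4], but to our knowledge these remain open. The conditional bounds hold in whichever machine model the hypothesis is assumed.

We say that the lexicon is *open* if each word arrives with its emission vectors, up to scale, and *closed* if it is listed as part of the grammar. The algorithms of §4 work in both settings.

**Theorem 5.2.** *Fix a rational $\lambda\in(0,1)$, and consider the root label problem for $\lambda$-smoothed grammars.*

1. *For every $d\ge2$, a parser that accesses the rule tensors by table queries needs $\Omega(m^{\phi_d})$ queries. This holds with two words in the vocabulary and $N,|\mathcal N|=O(\log m)$.*
2. *Assume $\mathrm H_2$. For binary rules and an open lexicon, no parser with polynomial preprocessing runs in time $F(N,|\mathcal N|)\,m^{4/3-\delta}$, for any function $F$ and any $\delta>0$.*
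3. *Assume $\mathrm H_k$ for all $k\ge2$. For binary rules and a closed lexicon, no parser with polynomial preprocessing runs in time $\mathrm{poly}(N,|\mathcal N|)\,m^{4/3-\delta}$, for any $\delta>0$.*

*Proof.* Write $\zeta=\lambda/(1-\lambda)$. Suppose a word is emitted with equal probability from at most $n+1$ states, and never from the others. After smoothing and rescaling, its vector is $1$ on those states and at most $\zeta(n+1)/m$ elsewhere.

*Part 1.* Let $Y$ be a pre-terminal that emits the word $x$ with probability $1$ from $\star$ and from $\mathbb F_n\times\{0\}$, and never from other states. The sentence is $x^{dL}$. Take $\rho=\zeta(n+1)/m$ and $L=\lceil\log_2(2m)\rceil$.

Choose a prime $n$ between $\frac{a}{2}m^{\phi/g}$ and $a\,m^{\phi/g}$, for a small constant $a>0$. For large $m$ we have $nq<m\le n^g$, and

$$\Delta\rho^c=O\big(n^{d+1}/m^{c+1}\big)=O(a^{d+1}).$$

Hence Eq. 5 holds when $a$ is small enough.

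If some $M_f=1$, then $\psi=0$ gives an entry with only live children. If all bits are $0$, then every $\psi$ is monic of degree $g-1$. It has at most $g-1$ roots, so every non-zero entry has at least $c$ dead children. By Lemma 5.1, the parser computes the OR of the $n^g$ bits.

We claim that each table query to $T$ can be answered by reading at most one bit.

- If the query fixes at least $g$ child indices, then at most one cell is consistent with it. We read that cell's bit.
- If it fixes $t\le g-1$ child indices, then each consistent cell has exactly $q^{g-1-t}$ consistent polynomials $\psi$, whatever its bit is. A sum therefore needs no bits. For a draw, we choose a consistent cell uniformly, read its bit, and then choose $\psi$.

A query to the smoothed tensor reduces to $O(1)$ queries to $T$. All other parameters are independent of the bits. This includes the unused probabilities, by the case $t=0$. Computing OR with bounded error requires reading a constant fraction of the bits in the worst case, so the parser makes $\Omega(n^g)=\Omega(m^\phi)$ queries.

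*Part 2.* Now $d=g=2$ and $c=1$. Identify a cell $f$ with the pair $(f(1),f(2))$, so that the bits describe an arbitrary set $M\subseteq\mathbb F_n^2$. Any instance of the problem in $\mathrm H_2$ can be padded to prime size.

For each $U\subseteq\mathbb F_n$, the pre-terminal $Y$ emits a word $x_U$ with probability $2^{-n}$ from $\star$ and from $U\times\{0\}$, and never from other states. Given a query $U_1\times U_2$, we parse $(x_{U_1}x_{U_2})^L$. Some non-zero entry has only live children exactly when $M$ meets $U_1\times U_2$.

Choose $\sigma\in(0,\frac12)$ with $(\frac32+\sigma)(\frac43-\delta)<2$. Put

$$m=\lceil n^{3/2+\sigma}\rceil,\qquad L=\lceil2/\sigma\rceil,\qquad \rho=\zeta(n+1)/m .$$

The left side of Eq. 5 is $O(n^\sigma\cdot n^3/m^2)=O(n^{-\sigma})$, so Lemma 5.1 applies for large $n$. Both $N$ and $|\mathcal N|$ are constants. The query is answered in time $O(m+m^{4/3-\delta})=n^{2-\Omega(1)}$, which contradicts $\mathrm H_2$.

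*Part 3.* Take an instance $M\subseteq[\nu]^{2k}$, for a constant $k$ chosen below. Embed $[\nu]^k$ in $\mathbb F_n$, where $n$ is a prime between $\nu^k$ and $2\nu^k$. Choose $\sigma$, $m$ and $L$ as in Part 2. Each of $U_1$ and $U_2$ is now a product set $V_1\times\dots\times V_k$, and we spell it out with $\ell=k\nu$ words.

The vocabulary contains the triples $(s,a,b)\in[k]\times[\nu]\times\{0,1\}$. Such a word *allows* $\star$. It also allows each state $(u,0)$ with $u\in[\nu]^k$, unless $u_s=a$ and $b=0$. A pre-terminal $Y_1$ emits each word with probability $1/(2\ell)$ from the states that the word allows, and never from other states.

Add diagonal rules $Y_{t+1}\to Y_t\,Y_1$ for $t<\ell$, and let $Y=Y_\ell$. The span for $V_1\times\dots\times V_k$ lists the words $(s,a,\mathbf 1[a\in V_s])$. The states allowed by all of these words are exactly the intended live states.

Let $\rho_0=\zeta(1+\zeta)(n+1)/m$. We claim that after $t$ words, the inside vector can be rescaled to have two properties. It attains its maximum, $1$, on all states allowed so far, and it is at most $t\rho_0$ elsewhere.

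This holds for $t=1$. For the induction step, note that the rescaled vector of the next word has mean at most $(1+\zeta)(n+1)/m$. Its coordinatewise product with the current vector obeys the same bound on the mean. The product equals $1$ on the states still allowed, and it is at most $\min\{1,t\rho_0\}$ elsewhere. Applying $\Lambda_\lambda/(1-\lambda)$ adds $\zeta$ times the mean, which is at most $\rho_0$, to every coordinate. Rescaling then divides by a number that is at least $1$. This proves the claim.

We may therefore take $\rho=\ell\rho_0$. The left side of Eq. 5 becomes $O(n^{1/k-\sigma})$, which tends to zero if $k>1/\sigma$. Moreover, $N$ and $|\mathcal N|$ are $O(n^{1/k})$. For large enough $k$, the parser answers each query in time $n^{2-\Omega(1)}=\nu^{2k-\Omega(1)}$, which contradicts $\mathrm H_{2k}$. $\square$

### 5.3 The Roles of Smoothing and Rank

Finally, we show that smoothing is necessary for the speed-up, and that it does not work by lowering the rank.

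**Proposition 5.3.**

1. *Without smoothing, deciding whether $p_0(x)>0$ requires $\Omega(m^{d+1})$ table queries.*
2. *Fix $\lambda\in(0,1)$ and let $s=(1-\lambda)^3$. For even $m$, there is a smoothed binary rule tensor $\bar T$ with the following property. Any real tensor whose applications to $\lambda$-flat vectors match those of $\bar T$, coordinatewise to relative error $s/2$, has CP rank $\Omega(m^2)$.*

*Proof.* Let the states be $[n]\times\{0,1\}$, with $m=2n$, and take bits $M_a$ for $a\in[n]^{d+1}$. Give the position $((a_0,b_0),\dots,(a_d,b_d))$ the weight $m^{-d}$ if $\sum_ib_i\equiv1-M_a\pmod 2$, and weight zero otherwise.

For Part 1, consider a query that leaves some index free. Every consistent $a$ contributes the same mass to it, whatever its bit is. So, as before, each query can be answered by reading one bit. Use this tensor for $B\to Y\dots Y$, and add a diagonal rule $C\to B\,Y$, where $C$ is the root and has a uniform state. Let $Y$ emit $x$ exactly from the states with $b=0$. Then $x^{d+1}$ has positive probability if and only if some bit is $1$.

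For Part 2, take $d=2$. The average of $m^2T$ along any one mode is $1/2$. Apply $\bar T$ to the columns of $\Lambda_\lambda$ indexed by $(a_1,0)$ and $(a_2,0)$. Coordinate $(a_0,0)$ of the result is

$$m^{-2}\Big(sM_a+\frac{1-s}2\Big).$$

Comparing an approximation with $m^{-2}/2$ thus reveals $M_a$. If the approximating tensor has rank at most $r$, then these $n^3$ approximations form an $n\times n\times n$ tensor of rank at most $r$. They are therefore fixed cubic polynomials in $3nr$ real variables.

By Warren's theorem [21], $K$ polynomials of degree at most $D$ in $V\le K$ variables have at most $(4eDK/V)^V$ strict sign patterns. If rank $r\le n^2/3$ sufficed for every $M$, we would have $(4en^2/r)^{3nr}\ge2^{n^3}$. This forces $r=\Omega(n^2)$. $\square$

## 6 Conclusion

We showed that standard smoothing reduces the cost of inference with latent-variable PCFGs from $m^{d+1}$ to $m^{\phi_d}$, on every sentence and for tensors of any rank. The exponent is optimal for table queries, and for binary rules it is conditionally optimal for all parsers. The chart may consist of a single tree, so the results also apply to latent tree graphical models, and to sampling the hidden states of a treebank during training.

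The results are asymptotic. We have run no experiments, and the factor $\lambda^{-d}$ is large for light smoothing. The method also requires non-negative parameters, so it applies to grammars estimated by EM but not directly to spectral estimates. The best dependence on $\lambda$ remains open, as does the power of arbitrary preprocessing for long rules.

## References

[1] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[2] N. Alon, R. Yuster, and U. Zwick. Finding and counting given length cycles. *Algorithmica*, 17, 1997.

[3] A. Bouchard-Côté, S. Petrov, and D. Klein. Randomized pruning: Efficiently calculating expectations in large dynamic programs. In *Proceedings of NIPS*, 2009.

[4] K. Bringmann and E. Gorbachev. Rectangular $k$-wise matrix multiplication, triangle listing, and unified fine-grained refutations. arXiv:2612.27091, 2026.

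[5] F. Cérou, P. Del Moral, and A. Guyader. A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 47, 2011.

[6] J. Chiu, Y. Deng, and A. Rush. Low-rank constraints for fast inference in structured models. In *Proceedings of NeurIPS*, 2021.

[7] E. Cohen and D. D. Lewis. Approximating matrix multiplication for pattern recognition tasks. *Journal of Algorithms*, 30, 1999.

[8] S. B. Cohen and M. Collins. Tensor decomposition for fast parsing with latent-variable PCFGs. In *Proceedings of NIPS*, 2012.

[9] S. B. Cohen, G. Satta, and M. Collins. Approximate PCFG parsing using tensor decomposition. In *Proceedings of NAACL*, 2013.

[10] S. B. Cohen, K. Stratos, M. Collins, D. P. Foster, and L. Ungar. Spectral learning of latent-variable PCFGs. In *Proceedings of ACL*, 2012.

[11] Y. Fu, J. P. Cunningham, and M. Lapata. Scaling structured inference with randomization. In *Proceedings of ICML*, 2022.

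[12] J. Goodman. Parsing algorithms and metrics. In *Proceedings of ACL*, 1996.

[13] M. Henzinger, S. Krinninger, D. Nanongkai, and T. Saranurak. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. In *Proceedings of STOC*, 2015.

[14] M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combinatorics, Probability and Computing*, 25, 2016.

[15] M. Jerrum, L. Valiant, and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 43, 1986.

[16] C. Jin and Y. Xu. Tight dynamic problem lower bounds from generalized BMM and OMv. In *Proceedings of STOC*, 2022.

[17] T. Matsuzaki, Y. Miyao, and J. Tsujii. Probabilistic CFG with latent annotations. In *Proceedings of ACL*, 2005.

[18] N. Noorshams and M. J. Wainwright. Stochastic belief propagation: A low-complexity alternative to the sum-product algorithm. *IEEE Transactions on Information Theory*, 59, 2013.

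[19] S. Petrov, L. Barrett, R. Thibaux, and D. Klein. Learning accurate, compact, and interpretable tree annotation. In *Proceedings of COLING-ACL*, 2006.

[20] A. Shamir. How to share a secret. *Communications of the ACM*, 22, 1979.

[21] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133, 1968.

[22] S. Yang, W. Liu, and K. Tu. Dynamic programming in rank space: Scaling structured inference with low-rank HMMs and PCFGs. In *Proceedings of NAACL*, 2022.

[23] S. Yang, Y. Zhao, and K. Tu. PCFGs can do better: Inducing probabilistic context-free grammars with many symbols. In *Proceedings of NAACL*, 2021.
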